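# Restarting the penalty parameter in non-monotone Inexact Restoration: worst-case accuracy and failure on a Procrustes problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The non-monotone Inexact Restoration Method of Francisco, Gonçalves, Bazán and Paredes was analysed with a non-increasing penalty parameter, but tested with periodic restarts of that parameter. We determine what can be guaranteed with restart period $N$ and constant averaging weight $\eta$. Assume Lipschitz derivatives, exact restoration, an initial penalty parameter above $1/9$, and an objective within a fixed distance of a constant of size at most $\bar M$. If $(1-\eta)N+\log(N+1)$ is at least a large multiple of $\log(2+\bar M)$, the smallest residual ever attained has the order of its reciprocal, in the worst case over all dimensions. If it is at most a small multiple and $\eta\ge1/2$, that worst case is bounded away from zero.

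The second bound comes from projecting a distant point onto the unit sphere, with a suitably scaled objective and projected gradient directions. For each $\eta\in(0,1)$ and each $N$, the proportion of feasible starting points from which the method converges tends to zero as the point recedes. Without restarts, or with the monotone line-search of Fischer and Friedlander, the same problem is solved from every feasible starting point but one.

**Keywords.** Inexact Restoration Method · Non-monotone line-search · Penalty parameter · Lower bounds

**AMS Classification.** 49M37 · 65K05 · 90C30 · 90C60

## 1 Introduction

We consider the problem

$$\text{Minimize } f(x),\quad\text{subject to } H(x)=0\text{ and }x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and the vector function $H$ are continuously differentiable and $\Omega$ is convex and compact. We write $\Gamma$ for the feasible set and $h(x)=\|H(x)\|$, with the Euclidean norm. Two assumptions are in force throughout:

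**(H1)** $\nabla f$ and $\nabla H$ are Lipschitz on $\Omega$ with constant $K$.

**(H2)** $|f(x)-M|\le B$ and $h(x)\le B$ for all $x\in\Omega$, where $M\in\mathbb R$ and $B>0$.

By compactness, (H2) is no restriction. It separates the variation of $f$ from the additive constant $M$, which has no effect on the solutions of (1).

Inexact Restoration methods, introduced by Martínez and Pilotta [11], alternate a step towards feasibility with a tangent step. Fischer and Friedlander [7] control the tangent step by a line-search on

$$\phi(x,\theta)=\theta f(x)+(1-\theta)h(x). \tag{2}$$

Francisco, Gonçalves, Bazán and Paredes [8] make this search non-monotone, using the average of past values of Zhang and Hager [13]. They prove that the infeasibility $h(x_k)$ and the tangent direction $d_k$ tend to zero.

Their proof uses the fact that the penalty parameter $\theta_k$ never increases. Their experiments [8, Section 4], however, replace $\theta_k$ by $\min\{\theta_0,4\theta_k\}$ every ten iterations, so that an early small value does not persist. The average then keeps mixing values of different penalty functions. We ask how far the convergence theory can be extended to this version of the method.

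Relaxing a penalty is known to require care. The closest earlier result we know is due to Chamberlain [5], who showed that a variable metric method whose penalty weights can move in both directions may cycle between two points. Convergent methods with controlled relaxations are given in [6, 9, 11]. Upper complexity bounds are available for Inexact Restoration [2] and for non-monotone line-searches [10]. We know of no bound, upper or lower, for periodic restarts combined with an averaged reference value.

Let $N$ be the restart period and $\eta\in[0,1)$ the averaging weight. Define

$$\varepsilon_k=h(x_k)+\|d_k\|^2,\qquad W=\sum_{k=1}^N\frac1{1+\eta+\dots+\eta^k}. \tag{3}$$

The number $W$ has the order of $(1-\eta)N+\log(N+1)$. We prove the following.

- If $W$ exceeds a constant multiple of $\log(2+|M|)$, then $\min_{k<N}\varepsilon_k=O(1/W)$ (Theorem 1).
- This order is optimal, however long the method runs. On a sphere of dimension $O(N)$, with $M=0$, there is a periodic run with $\varepsilon_k\ge10^{-4}/W$ for all $k$ (Theorem 2).
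- Let $\theta_0>1/9$ and $\eta>0$. On a family of one-column orthogonal Procrustes problems, with exact restoration and projected gradient directions, almost every feasible starting point leads to failure once $M$ is large enough (Theorem 3). For $\eta\ge1/2$, this shows that the threshold $\log(2+|M|)$ has the right order (Corollary 1).
- On that family, neither the restarts nor the averaged reference value causes failure alone (Theorem 4).

Thus the Procrustes failure has a different cause from the cycling of a monotone search. A reduction of $\theta$ leaves in the average a surplus proportional to $M$, which disables the line-search. The iterates then move away from the solution, to a region where the next restart is accepted, and the process repeats.

Section 2 states the method and Section 3 proves the upper bound. Section 4 contains the examples and lower bounds, and Section 5 concludes.

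## 2 Description of the method

Algorithm 1 is the method of [8] with the constant weight and the restart used in its experiments, where $N=10$.

---

**Algorithm 1 - Non-monotone Inexact Restoration with restarts**

Let $r,\eta\in[0,1)$, $\beta>0$, $\mu\in(0,1]$, $\theta_0,\alpha\in(0,1)$, an integer $N\ge1$ and $x_0\in\Omega$ be given. Set $C_0=\phi(x_0,\theta_0)$ and $Q_0=1$. For $k=0,1,\dots$:

**Step 1. Restoration Phase:** Find $y_k\in\Omega$ with

$$h(y_k)\le rh(x_k),\qquad f(y_k)\le f(x_k)+\beta h(x_k). \tag{4}$$

**Step 2. Penalty Parameter:** Put $\hat\theta_k=\min\{\theta_0,4\theta_k\}$ if $N$ divides $k$ (a *restart*), and $\hat\theta_k=\theta_k$ otherwise. Let $\theta_{k+1}$ be the largest $\theta\in\{\hat\theta_k,\hat\theta_k/2,\dots\}$ with

$$\phi(y_k,\theta)\le\phi(x_k,\theta)+\tfrac{1-r}2\big(h(y_k)-h(x_k)\big). \tag{5}$$

**Step 3. Tangent Direction:** Find $d_k$ with

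$$y_k+d_k\in\Omega,\qquad\nabla H(y_k)d_k=0,\qquad\langle\nabla f(y_k),d_k\rangle\le-\mu\|d_k\|^2. \tag{6}$$

**Step 4. Minimization Phase:** Put $\mathcal T_k=\max\{C_k,\phi(x_k,\theta_{k+1})\}$. Let $t_k$ be the largest $t\in\{1,1/2,1/4,\dots\}$ with

$$\phi(y_k+td_k,\theta_{k+1})\le\mathcal T_k+\tfrac{1-r}2\big(h(y_k)-h(x_k)\big), \tag{7}$$

$$\theta_{k+1}f(y_k+td_k)\le\mathcal T_k+\theta_{k+1}\alpha t\langle\nabla f(y_k),d_k\rangle. \tag{8}$$

**Step 5.** Put $x_{k+1}=y_k+t_kd_k$, $Q_{k+1}=\eta Q_k+1$ and

$$C_{k+1}=\Big(1-\frac1{Q_{k+1}}\Big)\mathcal T_k+\frac{\phi(x_{k+1},\theta_{k+1})}{Q_{k+1}}. \tag{9}$$

---

Conditions (6) and (8) follow the recommendations at the end of [8, Section 3]. It is also recommended there that $\|d_k\|$ dominate a multiple of the norm of the projected gradient, so that $\varepsilon_k$ measures stationarity. All our examples meet this requirement. We read the restarted value as a trial value, still subject to (5), because (5) is what guarantees that Step 4 terminates.

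Two variants will serve for comparison. The *unrestarted variant* always takes $\hat\theta_k=\theta_k$; it is the method analysed in [8]. The *monotone variant* keeps the restarts but takes $\mathcal T_k=\phi(x_k,\theta_{k+1})$, as in [7].

Every $\theta_k$ has the form $\theta_0/2^j$ with $j\ge0$. Also, (H2) gives

$$|\phi(x,\theta)-\theta M|\le B\qquad\text{for all }x\in\Omega,\ \theta\in(0,1). \tag{10}$$

The numbers $Q_k=1+\eta+\dots+\eta^k$ are non-decreasing and satisfy $1/Q_k=1-\eta+\eta^{k+1}/Q_k$. Hence $\max\{1-\eta,\frac1{k+1}\}\le1/Q_k\le1-\eta+\frac1{k+1}$. Summation yields $W\ge1/2$ and

$$W\le(1-\eta)N+\log(N+1)\le3W. \tag{11}$$

## 3 Convergence Analysis

In this section, constants depend only on $K,B,r,\beta,\mu,\alpha$ and $\theta_0$. In particular, they do not depend on $n,M,\eta$ or $N$. We write

$$\Delta_k=\mathcal T_k-\phi(x_{k+1},\theta_{k+1}).$$

The first lemma collects the one-step estimates of [7, 8], which restarts do not affect.

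**Lemma 1.** *Suppose that Steps 1 and 3 can be carried out. Then Algorithm 1 and both variants are well defined, and*

$$\theta_k\ge\bar\theta:=\min\Big\{\theta_0,\frac{1-r}{4(\beta+1-r)}\Big\},\qquad t_k\ge\bar t:=\min\Big\{1,\frac{\bar\theta\mu}K,\frac{(1-\alpha)\mu}K\Big\}.$$

*Moreover, $\Delta_k\ge0$ and, for a constant $c_1$,*

$$C_{k+1}=\mathcal T_k-\frac{\Delta_k}{Q_{k+1}}\ge\phi(x_{k+1},\theta_{k+1}),\qquad\varepsilon_k\le c_1(\Delta_k+\Delta_{k+1}). \tag{12}$$

**Proof:** By (4),

$$\phi(y_k,\theta)-\phi(x_k,\theta)\le\big(\theta(\beta+1-r)-(1-r)\big)h(x_k).$$

So (5) holds whenever $\theta\le(1-r)/(2(\beta+1-r))$. Since $\hat\theta_k\ge\theta_k$, the bound on $\theta_k$ follows by induction.

Let $\theta=\theta_{k+1}$ and $t\in(0,1]$. From (H1) and (6),

$$\phi(y_k+td_k,\theta)\le\phi(y_k,\theta)+t\|d_k\|^2(Kt/2-\theta\mu),$$

$$f(y_k+td_k)\le f(y_k)+\alpha t\langle\nabla f(y_k),d_k\rangle+t\|d_k\|^2\big(Kt/2-(1-\alpha)\mu\big).$$

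By (5), $\phi(y_k,\theta)$ is at most the right-hand side of (7), and in particular $\theta f(y_k)\le\mathcal T_k$. Therefore (7) and (8) hold when $Kt/2\le\mu\min\{\bar\theta,1-\alpha\}$, which gives the bound on $t_k$.

Finally, (7) implies $\Delta_k\ge(1-r)^2h(x_k)/2$, and (8) implies

$$\bar\theta\alpha\mu\bar t\,\|d_k\|^2\le\mathcal T_k-\theta f(x_{k+1})\le\Delta_k+h(x_{k+1}).$$

These inequalities and (9) prove (12). □

In the unrestarted variant, $\theta_k$ is eventually constant. From then on $\mathcal T_{k+1}=C_{k+1}$, so (12) telescopes and $\varepsilon_k\to0$, as proved in [8]. With restarts, the following guarantee remains.

**Theorem 1.** *There is a constant $c_0$ such that, if $W\ge c_0\log(2+|M|)$, every run of Algorithm 1 satisfies*

$$\min_{0\le k<N}\varepsilon_k\le\frac{c_0}W.$$

**Proof:** Give iteration $k$ the weight $1/Q_{k+1}\le1$, so that iterations $0,\dots,N-1$ have total weight $W$. We have $\theta_1\ge\dots\ge\theta_N$, and these numbers take at most $J=1+\log_2(\theta_0/\bar\theta)$ values. Hence there is a block $k_1\le k\le k_3$, of weight at least $W/J$, on which $\theta_{k+1}$ has a constant value $\theta$. By (12), $\mathcal T_{k+1}=C_{k+1}$ for $k_1\le k<k_3$.

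Put $S_k=\mathcal T_k-\theta M-B$. By (9), (10) and induction, $\mathcal T_k\le|M|+B$ for all $k$, so $S_{k_1}\le2|M|$. Inside the block, (9) and (10) give $S_{k+1}\le(1-1/Q_{k+1})S_k$. Therefore

$$S_k\le2|M|\exp\Big(-\sum_{i=k_1}^{k-1}\frac1{Q_{i+1}}\Big),\qquad k_1\le k\le k_3.$$

Let $k_2\ge k_1$ be the first index at which this sum is at least $\log(1+2|M|)$. Note that $\log(1+2|M|)+2\le5\log(2+|M|)$. So, if $c_0\ge10J$, then $k_2<k_3$ and iterations $k_2,\dots,k_3-1$ have weight at least $W/(2J)$.

Since $S_{k_2}\le1$, (10) and (12) give

$$\sum_{k=k_2}^{k_3}\frac{\Delta_k}{Q_{k+1}}=\mathcal T_{k_2}-C_{k_3+1}\le2B+1.$$

Using (12) again, together with $Q_{k+2}\le2Q_{k+1}$, we obtain

$$\sum_{k=k_2}^{k_3-1}\frac{\varepsilon_k}{Q_{k+1}}\le3c_1(2B+1).$$

Thus one of these $\varepsilon_k$ is at most $6Jc_1(2B+1)/W$. □

## 4 Lower Bounds

All examples are posed on the unit sphere, the one-column case of the orthogonality constraints of [8, Section 4.3]. Restoration is by orthogonal projection, and the direction is the negative projected gradient:

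$$\begin{gathered}H(x)=\|x\|^2-1,\qquad\Omega=\{x:\|x\|\le8\},\qquad r=0,\qquad\mu=1,\\ y_k=x_k/\|x_k\|,\qquad d_k=-(I-y_ky_k^T)\nabla f(y_k).\end{gathered} \tag{13}$$

We will always have $\|x_0\|\ge1$ and $\|d_k\|\le7$. Then (6) holds, $\|x_k\|\ge1$ for all $k$, and $h(x_{k+1})=t_k^2\|d_k\|^2$. The test (5) becomes

$$f(y_k)-f(x_k)\le\Big(\frac1{2\theta}-1\Big)h(x_k), \tag{14}$$

and it implies

$$\mathcal T_k-\tfrac12h(x_k)\ge\theta_{k+1}f(y_k). \tag{15}$$

The left-hand side of (15) is the right-hand side of (7).

### 4.1 A cycle on the sphere

We prescribe the iterates first and interpolate the objective afterwards, as in [4]. Each step uses new coordinates, a familiar device in dimension-free lower bounds [3].

We need the following form of Wells' extension theorem [12]; see [1, Section 1 and Theorem 3.4]. Suppose that points $z_j\in\mathbb R^n$, numbers $F_j$ and vectors $G_j$ satisfy

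$$|F_i-F_j-\langle G_j,z_i-z_j\rangle|\le\Lambda\|z_i-z_j\|^2,\qquad\|G_i-G_j\|\le\Lambda\|z_i-z_j\| \tag{16}$$

for all $i,j$. Then there is $F\in C^1(\mathbb R^n)$ with $F(z_j)=F_j$ and $\nabla F(z_j)=G_j$ whose gradient has Lipschitz constant at most an absolute multiple of $\Lambda$.

**Theorem 2.** *Let $\theta_0,\alpha\in(0,1)$. There are $K,B,\beta$, depending only on $\theta_0$, with the following property. For every $\eta\in[0,1)$ and $N\ge1$, there are a dimension $n=O(N)$, an objective satisfying (H1) and (H2) with $M=0$, and a point $x_0$, for which Algorithm 1 with (13) generates a periodic sequence $\{x_k\}$ with*

$$h(x_k)\ge\frac{10^{-4}}W,\qquad\|d_k\|^2\ge\frac{10^{-4}}W\qquad\text{for all }k\ge0.$$

**Proof:** *The points.* Put $a_0=1/(100\sqrt W)$ and $a_j=2^{\max\{0,j-N\}}a_0$. Let $m$ be the first index with $m\ge N$ and $a_m\ge1/100$. Then $m=O(N)$ and $a_m<1/50$. The sums $\sigma_j=\sum_{i<j}a_i^2/Q_{i+1}$ satisfy

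$$\sigma_m\le a_0^2W+a_m^2/3<3\cdot10^{-4}.$$

Take an orthonormal basis $e_1,e_2,v_1,\dots,v_m,v'_0,\dots,v'_{m-1}$ of $\mathbb R^{2m+2}$ and define

$$w_0=0,\qquad w_j=a_jv_j+\sum_{i<j}\frac{a_i}{\sqrt{Q_{i+1}}}\,v'_i\quad(1\le j\le m).$$

Then $\|w_j\|^2<10^{-3}$ and

$$a_j^2+\sigma_j-\sigma_i\le\|w_i-w_j\|^2\le a_i^2+a_j^2+\sigma_j-\sigma_i\qquad(i<j\le m). \tag{17}$$

With $\omega=\arctan3$, define the unit vectors

$$z_j=\sqrt{1-\|w_j\|^2}\,e_1+w_j\quad(0\le j\le m),$$

$$z_{m+1}=\cos\tfrac\omega2\,e_1+\sin\tfrac\omega2\,e_2,\qquad z_{m+2}=\cos\omega\,e_1+\sin\omega\,e_2,$$

and close the cycle with $z_{m+3}=z_0=e_1$. The vector

$$s_j=\frac{z_{j+1}}{\langle z_j,z_{j+1}\rangle}-z_j\qquad(0\le j\le m+2)$$

is orthogonal to $z_j$, and $z_j+s_j$ projects onto $z_{j+1}$. Its length is the tangent of the angle between $z_j$ and $z_{j+1}$.

For $j<m$, the bound on $\|w_j\|$ gives $\|w_{j+1}-w_j\|\le\|s_j\|\le1.01\|w_{j+1}-w_j\|$. Using (17) and $\tan^2(\omega/2)=0.519\ldots$, we get

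$$a_j^2\le\|s_j\|^2\le7a_j^2\ \ (j<m),\qquad\|s_m\|^2,\|s_{m+1}\|^2\in[\tfrac12,\tfrac35],\qquad\|s_{m+2}\|^2=9. \tag{18}$$

*The objective.* Let $p=2/\theta_0>2$. Put $q_j=7a_j^2$ for $j<m$ and $q_m=q_{m+1}=3/5$. This sequence is non-decreasing, and $q_j\ge\|s_j\|^2$. Starting from $F_0=\ell_0=0$, define

$$F_{j+1}=\ell_j-6pq_j,\qquad\ell_{j+1}=\ell_j-\frac{6pq_j}{Q_{j+1}}\qquad(0\le j\le m+1).$$

Since $6p(7\sigma_m+6/5)<9p$, all $F_j$ lie in $[-9p,0]$.

We verify (16) with $G_j=-s_j$. For $j\le m$ we have $\ell_j=-42p\sigma_j$ and $-42pa_j^2\le F_j-\ell_j\le0$. So, for $i<j\le m$, (17) and (18) give

$$|F_i-F_j|\le42p\|z_i-z_j\|^2,\qquad\max\{\|s_i\|,\|s_j\|\}\le100a_j\le100\|z_i-z_j\|.$$

Each of $z_{m+1},z_{m+2}$ is at distance at least $1/2$ from all the other points, while $|F_j|\le9p$ and $\|s_j\|\le3$ for all $j$. Thus (16) holds with $\Lambda$ depending only on $p$. Let $F$ be the resulting extension.

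Fix a smooth function $\chi$ that vanishes on $[0,1/4]$ and equals $1$ on $[1/2,\infty)$. Fix also a smooth function $\psi$ that vanishes on $(-\infty,1]$, with $0\le\psi(s)\le(2p-1)s$ for $s\ge0$ and $\psi(9)=9(2p-1)$. Set

$$f(x)=\chi(\|x\|)F(x/\|x\|)-\psi(\|x\|^2-1),\qquad f(0)=0.$$

Since $F(z_0)=0$ and $\|\nabla F(z_0)\|\le1$, both $F$ and $\nabla F$ are bounded on the sphere in terms of $p$. Hence (H1) and (H2) hold with $M=0$ and with $K,B$ depending only on $p$. For $\|x\|\ge1$ we have $f(x/\|x\|)-f(x)=\psi(h(x))$, so (4) holds with $\beta=2p-1$. At $y_k=z_j$ the direction is $d_k=s_j$.

*The run.* Take $x_0=\sqrt{10}\,e_1=z_{m+2}+s_{m+2}$. Suppose that $x_{k_0}=x_0$ and $\theta_{k_0}\ge1/p$, as is the case for $k_0=0$. We show, by induction on $j$, that iterations $k=k_0+j$, $0\le j\le m+2$, take unit steps. We also show that $\theta_{k_0+m+3}\ge1/p$. The argument then repeats, and (18) proves the theorem.

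Consider first the penalty parameter along these steps. For $j=0$ we have $h(x_k)=9$, and (14) reads $\theta\le1/(4p)$. Thus $\theta_{k_0+1}=1/(4p)=\theta_0/8$. For $1\le j\le m+2$ we have $0<h(x_k)\le3/5$, and (14) reads $\theta\le1/2$. So the parameter does not decrease at these iterations. One of $j=1,\dots,N$ is a restart, and from then until the end of the cycle $\theta_{k+1}\ge1/p$.

For $j\le m+1$ we carry the additional induction hypothesis $\mathcal T_k\ge\theta_{k+1}\ell_j$, which holds for $j=0$ by (15). Write $\theta=\theta_{k+1}\ge1/(4p)$. The unit trial point has objective value $F_{j+1}$, and therefore

$$\phi(z_j+s_j,\theta)/\theta\le F_{j+1}+4pq_j=\ell_j-2pq_j.$$

The right-hand side of (7), divided by $\theta$, is at least $\ell_j-2pq_j$. For $j=0$ this follows from (15), and for $j\ge1$ from $h(x_k)\le q_{j-1}\le q_j$. Thus (7) holds. So does (8), because $F_{j+1}\le\ell_j-\alpha\|s_j\|^2$. By (9) and $Q_{k+1}\ge Q_{j+1}$,

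$$\mathcal T_{k+1}\ge C_{k+1}\ge\theta_{k+1}\Big(\ell_j-\frac{6pq_j}{Q_{k+1}}\Big)\ge\theta_{k+1}\ell_{j+1}\ge\theta_{k+2}\ell_{j+1}.$$

The last inequality uses $\theta_{k+2}\ge\theta_{k+1}$ and $\ell_{j+1}\le0$.

For $j=m+2$, the trial point is $x_0$, with $f(x_0)=-9(2p-1)$, and $\theta=\theta_{k+1}\ge1/p$. Consequently,

$$\phi(x_0,\theta)/\theta\le-9(2p-1)+9(p-1)=-9p,\qquad f(x_0)+9\alpha\le-9p.$$

As $f(y_k)=F_{m+2}\ge-9p$, inequality (15) gives (7) and (8). □

When $\eta=0$ we have $\ell_j=F_j$, and (15) alone supplies the required bounds on $\mathcal T_k$. So the monotone variant also cycles on that instance. The next example separates the two methods.

### 4.2 An orthogonal Procrustes problem

Let $n\ge2$, let $e_1$ be the first coordinate vector, and let $b\ge175$. Consider

$$f(x)=\frac7{2b}\|x-be_1\|^2=M-7\langle e_1,x\rangle+\nu\|x\|^2,\qquad M=\frac{7b}2,\quad\nu=\frac7{2b}\le\frac1{50}. \tag{19}$$

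The only stationary points on the sphere are the minimizer $e_1$ and the maximizer $-e_1$, and both are nondegenerate. Assumptions (H1) and (H2) hold with $K=2$ and $B=63$.

Let $u_k\in[0,\pi]$ be the angle between $y_k$ and $e_1$, and let $\rho_k=\|x_k\|$. Then

$$d_k=7(e_1-\cos u_k\,y_k),\qquad\|d_k\|=7\sin u_k,\qquad\rho_{k+1}^2=1+49t_k^2\sin^2u_k,$$

and $u_{k+1}=g_{t_k}(u_k)$, where

$$g_t(u)=|u-\arctan(7t\sin u)|.$$

Direct computation gives $f(y_k)-f(x_k)=(P_k-1)h(x_k)$, with

$$P_k=1-\nu+\frac{7\cos u_k}{1+\rho_k}<\frac92. \tag{20}$$

So (4) holds with $\beta=7/2$, and the bound $\bar t$ of Lemma 1 depends only on $\theta_0$ and $\alpha$. When $h(x_k)>0$, the test (14) is $\theta P_k\le1/2$.

The next lemma describes the angles independently of the line-search.

**Lemma 2.** *Let $\bar u=\arccos(3/5)$ and $t\in\{1,1/2,1/4,\dots\}$.*

*(a) If $u\in[0,\bar u]$, then $g_t(u)\le\bar u$ and $\frac1{120}\sin u\le\sin g_t(u)\le6\sin u$.*

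*(b) If $u_0<\pi$ and all $t_k\ge\bar t$, then $u_k\le\bar u$ for all $k\ge k_0$, where $k_0$ depends only on $u_0$ and $\bar t$.*

*(c) For all sufficiently small $\delta>0$, $g_1$ maps $[\delta,\bar u]$ into itself. Its iterates converge uniformly there to a point $u_*$ satisfying $7\cos u_*=1+\sqrt{1+49\sin^2u_*}$.*

**Proof:** (a) Write $c=\cos u\ge3/5$, $s=\sin u$ and $\tau=7t$. Then $g_t(u)<\pi/2$ and

$$\sin g_t(u)=\frac{s\,|1-\tau c|}{\sqrt{1+\tau^2s^2}}.$$

Either $\tau\ge7/4$ or $\tau\le7/8$, so $1/20\le|1-\tau c|\le6$. The denominator lies in $[1,6]$. This proves the two-sided bound.

It remains to see that $\sin g_t(u)\le4/5$. This is clear if $\tau c\le1$. Otherwise,

$$\sin g_t(u)\le\Big(c-\frac17\Big)\frac{\tau s}{\sqrt{1+\tau^2s^2}}.$$

If $\tau s\le12/5$, the right-hand side is at most $\frac67\cdot\frac{12}{13}<\frac45$. If $\tau s>12/5$, then $s>12/35$, so $c<33/35$ and $c-1/7<4/5$.

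(b) If $u>\bar u$, then $u-\arctan(7t\sin u)>\bar u-\pi/2>-\bar u$. So, while $u_k>\bar u$, each step either enters $[0,\bar u]$ or reduces the angle by at least $\arctan(7\bar t\min\{4/5,\sin u_0\})$. After entry, (a) applies.

(c) On $[0,\bar u]$ we have $g_1(u)=\arctan(7\sin u)-u$. This function is strictly concave, with $g_1(0)=0$, $g_1'(0)=6$ and $0<g_1(\bar u)<\bar u$. It therefore has a unique positive fixed point $u_*$, and it maps $[\delta,\bar u]$ into itself whenever $\delta\le\min\{u_*,g_1(\bar u)\}$.

For $u\in(0,\bar u]$ with $u\ne u_*$, the difference $g_1(u)-u$ has the sign of $u_*-u$. Since $u+g_1(u)$ is strictly increasing, $g_1(u)$ lies strictly between $u$ and $2u_*-u$. Thus $|g_1(u)-u_*|<|u-u_*|$. By compactness, this decrease is uniform on $[\delta,\bar u]$ outside any neighbourhood of $u_*$, which proves uniform convergence.

Finally, $\tan2u_*=7\sin u_*$ gives

$$7\cos u_*=\frac{2\cos^2u_*}{\cos2u_*}=1+\frac1{\cos2u_*}=1+\sqrt{1+49\sin^2u_*}.\qquad\square$$

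Thus, for large $b$, $P_k$ is close to $9/2$ near the solution, and close to $2$ after many unit steps. This gap forces the penalty parameter to oscillate.

**Theorem 3.** *Let $\theta_0\in(1/9,1)$ and $\alpha\in(0,1)$. There is $\delta>0$, depending only on $\theta_0$, with the following property. For almost every $x_0\in\Gamma$ there are $L\ge175$ and $\delta_0>0$, depending only on $x_0,\theta_0,\alpha$, such that, whenever $\eta\in(0,1)$, $N\ge1$ and*

$$b\ge L\,N\,\eta^{-(N+L)}, \tag{21}$$

*Algorithm 1 with (13), applied to (19), satisfies*

$$\|d_k\|\ge\delta_0\ \text{ for all }k,\qquad\delta\le u_k\le\bar u\ \text{ for all large }k.$$

*In particular, no limit point of $\{x_k\}$ is feasible and no limit point of $\{y_k\}$ is stationary.*

**Proof:** Let $\theta_-$ be the unique number of the form $\theta_0/2^j$ in $(1/18,1/9]$, and put $\theta_+=2\theta_-\le\theta_0$. By (20), $\theta_-$ always passes the test of Step 2, so $\theta_k\ge\theta_-$ for all $k$. Call an index $j$ *high* if $\theta_j\ge\theta_+$. Index $0$ is high, and $\theta_j=\theta_-$ at every index that is not.

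*The starting point.* Each $g_t$ is the absolute value of a nonconstant analytic function, so it is finite-to-one on $[0,\pi]$. Hence only countably many angles are sent to $0$ by a finite composition of the maps $g_1,g_{1/2},\dots$. Exclude these angles and $\pi$ as values of $u_0$. This removes a null subset of $\Gamma$, and ensures that $u_k\in(0,\pi)$ and $h(x_{k+1})>0$ for all $k$.

Take $k_0$ from Lemma 2(b) and put $k_1=k_0+2$. Since $t_k\ge\bar t$, the angles $u_0,\dots,u_{k_1}$ belong to a finite subset of $(0,\pi)$ that does not depend on $b,\eta,N$.

*High indices are far from the solution.* Let $j\ge k_1$ be high. Then $P_{j-1}\le1/(2\theta_+)<9/2$. On the other hand,

$$\sin u_{j-1}\le6\sin u_{j-2},\qquad\rho_{j-1}^2\le1+49\sin^2u_{j-2},$$

so $P_{j-1}$ tends to $9/2$ as $u_{j-2}$ and $\nu$ tend to zero. Hence there is $b_1\ge175$, depending only on $\theta_0$, such that for $b\ge b_1$ the angle $u_{j-2}$ has a positive lower bound depending only on $\theta_0$. Two applications of Lemma 2(a) give

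$$u_j\ge\delta\qquad\text{for every high }j\ge k_1, \tag{22}$$

with $\delta>0$ depending only on $\theta_0$. We take $\delta$ small enough for Lemma 2(c). Choose also $\delta'\in(0,\delta]$, independent of $b,\eta,N$, with $u_{k_1}\ge\delta'$.

*Unit steps make a restart succeed.* By Lemma 2(c) and (20), there is an integer $L_1$, depending only on $\delta'$, such that $P_k\le9/4$ after any $L_1$ or more consecutive unit steps that begin at an angle in $[\delta',\bar u]$. At such an iterate, $\theta_+\le2/9$ passes the test of Step 2.

Put

$$m=k_1+L_1+N,\qquad L=\max\{b_1,\,1000(k_1+L_1+2)\}.$$

Then (21) implies $b\ge b_1$ and $b\ge1000(m+1)\eta^{-m}$.

*A reduction disables the line-search.* We claim that

$$j\text{ high},\quad j\le k<j+m,\quad\theta_{j+1}=\dots=\theta_{k+1}=\theta_-\quad\Longrightarrow\quad t_k=1. \tag{23}$$

Put $S_i=\mathcal T_i-\theta_-M+B$. By (12), or by the definition of $C_0$, we have $\mathcal T_j\ge C_j\ge\phi(x_j,\theta_j)$. So (10) gives $S_j\ge\theta_-M\ge7b/36$. By (9) and (10), $S_{i+1}\ge(1-1/Q_{i+1})S_i$ for $j\le i<k$. Since $Q_i$ is non-decreasing and $1-1/Q_i=\eta Q_{i-1}/Q_i$,

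$$S_k\ge\frac{7b}{36}\prod_{i=1}^m\Big(1-\frac1{Q_i}\Big)=\frac{7b}{36}\,\frac{\eta^m}{Q_m}\ge\frac{7000}{36}>3B.$$

Therefore

$$\theta_-f(y_k+d_k)\le\phi(y_k+d_k,\theta_-)\le\theta_-M+B\le\mathcal T_k-B.$$

As $h(x_k)\le B$ and $|\langle\nabla f(y_k),d_k\rangle|\le49<B$, both (7) and (8) hold with $t=1$. This proves (23).

*High indices recur.* Suppose that $j$ is high and none of $j+1,\dots,j+m$ is. By (23), iterations $j,\dots,j+m-1$ all take unit steps. The angle at index $\max\{j,k_1\}\le j+k_1$ lies in $[\delta',\bar u]$. Hence $\theta_+$ passes the test at each of the last $N$ of these iterations. One of them is a restart, with $\hat\theta_k=\min\{\theta_0,4\theta_-\}\ge\theta_+$. Then $k+1$ is high, a contradiction.

It follows that consecutive high indices $j<j'$ satisfy $j'-j\le m$. By (23), the angles $u_{j+1},\dots,u_{j'-1}$ are obtained from $u_j$ by iterating $g_1$. Now (22) and Lemma 2(c) show that $u_k\in[\delta',\bar u]$ for all $k\ge k_1$, and that $u_k\in[\delta,\bar u]$ from the first high index $j\ge k_1$ onwards.

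Together with the finite set of possible initial angles, this gives $\|d_k\|=7\sin u_k\ge\delta_0$ for all $k$. Lastly, $h(x_{k+1})\ge\bar t^{\,2}\delta_0^2$. □

For fixed $\theta_0>1/9$, $\alpha$, $\eta\in(0,1)$ and $N$, dominated convergence shows that the set of $x_0\in\Gamma$ from which the method converges has measure tending to zero as $b\to\infty$. This covers $N=10$ and every positive weight tested in [8].

We now show that both ingredients are needed for this failure.

**Theorem 4.** *Consider (19) with $b\ge175$ and the choices (13). Let $\theta_0,\alpha\in(0,1)$ and $x_0\in\Gamma\setminus\{-e_1\}$. Then $x_k\to e_1$ for the unrestarted variant with any $\eta\in[0,1)$, and for the monotone variant with any restart period $N$.*

**Proof:** By Lemma 2(b), $u_k\le\bar u$ for large $k$, and it suffices to prove that $u_k\to0$. For the unrestarted variant this follows from $\varepsilon_k\to0$.

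Consider the monotone variant. We may assume that no $u_k$ is zero, since otherwise the run reaches $e_1$ and stays there. Write $h_k=h(x_k)$ and $p_k=1/\theta_k$, and consider only large $k$. Then

$$7\rho_k\cos u_k=7\cos u_{k-1}+49t_{k-1}\sin^2u_{k-1}\ge4.2+(\rho_k^2-1).$$

Since $\rho^2+3.2\ge0.92(\rho^2+\rho)$ for all real $\rho$, (20) gives $1.9\le P_k<4.5$.

Step 2 yields $p_{k+1}\ge2P_k\ge3.8$. If $p_{k+1}>p_k$, the value $2\theta_{k+1}$ was rejected, so $p_{k+1}<4P_k<18$. Consequently, $p_k$ can increase only by a factor $2$ or $4$, and never three times in succession.

The numbers $V_k=f(x_k)+(p_k-1)h_k$ are bounded below, and (7) reads

$$V_{k+1}\le V_k-(p_k-p_{k+1}/2)h_k.$$

If $p_{k+1}\le p_k$, then $V$ decreases by at least $p_{k+1}h_k/2$. If $p_{k+1}=2p_k$, it does not increase.

If $p_{k+1}=4p_k$, then $V$ increases by at most $p_kh_k$, and

$$3.8\le2P_{k-1}\le p_k<P_k<4.5.$$

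By (20), $P_k>3.8$ forces $\rho_k<3/2$, while $P_{k-1}<2.25$ and $\cos u_{k-1}\ge3/5$ force $\rho_{k-1}>2$. Thus $h_k<5/4$ and $h_{k-1}>3$. Also $p_k\le p_{k-1}$, since otherwise $p_k\ge7.6$. So iteration $k-1$ lowered $V$ by at least $p_kh_{k-1}/2$, and iteration $k$ gives back at most $5/6$ of that amount.

It follows that $h_k\to0$ along the indices with $p_{k+1}\le p_k$. Among any three consecutive indices there is one of these. Since $h_k\ge49\bar t^{\,2}\sin^2u_{k-1}$ and $\sin u_k\le6\sin u_{k-1}$, we conclude that $u_k\to0$. □

The proofs of Theorems 2, 3 and 4 remain valid if condition (8) is omitted from Step 4.

### 4.3 Worst-case accuracy

Fix $\theta_0\in(1/9,1)$, $\alpha\in(0,1)$, $r=0$ and $\mu=1$. Fix also $K,B,\beta$ at least as large as their values in Theorem 2 and in Section 4.2. Let $E(\eta,N,\bar M)$ be the supremum of $\inf_{k\ge0}\varepsilon_k$ over all runs of Algorithm 1 on problems, of any dimension, that satisfy (H1) and (H2) with $|M|\le\bar M$.

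**Corollary 1.** *There are $c,C>0$, independent of $\eta,N,\bar M$, such that*

$$\frac cW\le E(\eta,N,\bar M)\le\frac CW\qquad\text{if }W\ge C\log(2+\bar M),$$

$$E(\eta,N,\bar M)\ge c\qquad\text{if }W\le c\log(2+\bar M)\text{ and }\eta\ge\tfrac12.$$

**Proof:** The first statement combines Theorems 1 and 2. For the second, fix one starting point covered by Theorem 3. For $\eta\ge1/2$ we have $\log(1/\eta)\le2(1-\eta)$. So, by (11), the logarithm of the right-hand side of (21) is at most $\log L+L\log2+6W$. Since $W\ge1/2$, the value $b=2\bar M/7$ satisfies (21) whenever $W\le c\log(2+\bar M)$ and $c$ is small enough. Then $\varepsilon_k\ge\delta_0^2$ for all $k$. □

## 5 Conclusion

The convergence theorem of [8] does not extend to the restarted method used in its experiments, for any restart period. When $W$ is large compared with $\log(2+|M|)$, the best dimension-free guarantee on the residual has order $1/\big((1-\eta)N+\log(N+1)\big)$. It is reached within the first $N$ iterations, and later iterations cannot improve its order. When $\log(2+|M|)$ is large compared with $W$, $\eta\ge1/2$ and $\theta_0>1/9$, even this guarantee is lost. The loss occurs on a Procrustes problem that the monotone method solves with the same restarts.

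These results contradict neither the theorems of [8], which exclude restarts, nor the numerical results reported there. Our examples use unscaled projected gradients, and the dimension in Theorem 2 grows with $N$. The worst case in a fixed dimension, and the effect of an adaptive scaling of the direction, are not settled here.
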